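# Noisy Finite Sums with Hidden Indices: Variance Reduction, Acceleration, and Minimax Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much variance reduction is possible when the gradients of a finite sum are noisy and the index of the sampled term is not revealed. Existing methods for noisy sums need the indices, whereas those for hidden indices need gradients that repeat exactly. Suppose that each oracle call returns $K$ independently perturbed gradients of one hidden term among $n$, with perturbation variance $\sigma^2$ and total variance $\zeta^2$. For fixed $K$, we show that the statistical cost of minimizing a $\mu$-strongly convex objective to accuracy $\varepsilon$ is of order
$$\min\left\{\frac{\zeta^2}{\mu\varepsilon},\; n^2\left(1+\frac{\sigma^2}{\mu\varepsilon}\right)^{\frac{q}{q-1}}\right\}\qquad\text{with}\qquad q=2\lceil K/2\rceil .$$
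This result has three consequences: (i) the heterogeneity of the terms can be removed from the complexity without ever identifying them; (ii) doing so with one gradient per call costs $1/\varepsilon^2$ instead of $1/\varepsilon$; (iii) a second gradient does not improve this exponent, but a third one lowers it to $4/3$. The upper bound is attained, up to an additive term that is polylogarithmic in $1/\varepsilon$, by an accelerated algorithm with dimension-free guarantees. The lower bound holds for all randomized algorithms, already in dimension one.

## 1. Introduction

The subject of this paper is the composite problem
$$\min_{x\in\mathbb R^d}\left\{F(x):=f(x)+\psi(x)\right\}\qquad\text{with}\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where each $f_i$ is convex and $L$-smooth, $f$ is $\mu$-strongly convex, and $\psi$ is a known proper closed convex function. We write $\kappa=L/\mu$, and we denote by $x^\star$ the minimizer and by $F^\star$ the minimum value.

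Gradients of the terms are often observed with noise, because $f_i$ is an expectation over random transformations of a training example, or over the data of a client. A stochastic gradient then has a total variance $\zeta^2$, of which only a part $\sigma^2$ is due to the perturbation. The rest is due to the differences between the terms. Accelerated stochastic gradient descent (SGD) ignores this structure and uses $\tilde O(\sqrt\kappa)+O(\zeta^2/\mu\varepsilon)$ gradients (Ghadimi and Lan, 2013). Variance-reduction methods (Johnson and Zhang, 2013; Defazio et al., 2014) were extended to this setting by Bietti and Mairal (2017), and Kulunchakov and Mairal (2020) obtained the complexity
$$\tilde O\left(n+\sqrt{n\kappa}\right)+O\left(\frac{\sigma^2}{\mu\varepsilon}\right),\tag{2}$$
in which $\zeta$ no longer appears. These methods must know which term produced each gradient. The same holds for methods that exploit neighborhoods or clusters of data points (Hofmann et al., 2015; Allen-Zhu et al., 2016).

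This information is missing when augmented examples arrive as a stream without identifiers, or when clients are sampled anonymously. Arjevani (2017) showed that $\Omega(n^2)$ calls are then needed to reach a high accuracy. Arjevani et al. (2020) showed that linear convergence remains possible, with $\tilde O(n^2+n\sqrt\kappa)$ calls to an oracle that evaluates one hidden term at two points. Their estimator counts how often each gradient occurs and rounds the frequencies to multiples of $1/n$.

Although data augmentation is one of their motivations, this estimator requires exact gradients. Under a continuous perturbation, however small, no gradient occurs twice. The two lines of work thus leave the following question open: *is variance reduction possible when the gradients are noisy and the indices are hidden, and at what cost?* To our knowledge, no improvement over the term $\zeta^2/\mu\varepsilon$ of SGD was known in this setting.

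We answer this question for an oracle that returns $K$ independently perturbed gradients, or *views*, of one hidden term. The case $K=1$ is the usual stochastic gradient oracle. Larger values correspond to several augmentations of one example (Hoffer et al., 2020), or to several minibatches from one client. Assume that the perturbations have $p$-th moment at most $\sigma^p$ for some $p\ge2$, and define
$$\mathcal S(\varepsilon):=\min\left\{\frac{\zeta^2}{\mu\varepsilon},\; n^2\left(1+\frac{\sigma^2}{\mu\varepsilon}\right)^{\frac{q}{q-1}}\right\}\qquad\text{with}\qquad q:=p\lceil K/2\rceil .\tag{3}$$
Our results are the following.

- We construct a gradient estimator that uses no index, and whose bias and variance depend neither on $\zeta$ nor on the dimension.

- We derive an accelerated algorithm whose complexity, for $K\ge2$, is
$$\tilde O\left(n^2+n\sqrt\kappa\right)+O\left(\mathcal S(\varepsilon)\right).$$
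It reduces to the bound of Arjevani et al. (2020) when $\sigma=0$, up to logarithmic factors, and it remains finite when $\sigma>0$ and $\zeta=\infty$. For $K=1$, the first term becomes $\tilde O(n^2\sqrt\kappa)$.

- We prove that every algorithm needs $\Omega(\mathcal S(\varepsilon))$ calls, for fixed $K$ and all $n\ge\max(K,2)$. With $p=2$ and arbitrary heterogeneity, the optimal exponents of $1/\varepsilon$ for $K=1,2,3,\dots$ are therefore
$$2,\quad 2,\quad \tfrac43,\quad \tfrac43,\quad \tfrac65,\quad \tfrac65,\quad\dots$$
In contrast with (2), the factor $n^2$ multiplies the noise term.

- We identify when the statistical cost of SGD can be improved. Comparing the two terms of (3) gives the window
$$\sigma\left(\frac{n\sigma}{\zeta}\right)^{q-1}\ll\sqrt{\mu\varepsilon}\ll\frac{\zeta}{n},$$
which is nonempty exactly when $\zeta\gg n\sigma$. In particular, for any $\sigma>0$ and finite $\zeta$, SGD is minimax optimal once $\varepsilon$ is small enough.

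Section 2 presents the estimator and the algorithm, Section 3 analyzes their convergence, and Section 4 establishes the lower bound. Section 5 discusses limitations. The longer proofs are given in the appendix.

## 2. Proposed Framework Based on Collapsed Gradients

We first specify the oracle. We then introduce three operations on gradient samples and combine them into an algorithm.

### 2.1 An Oracle with Hidden Indices

An oracle call takes $K$ points $x^{(1)},\dots,x^{(K)}$. It draws a fresh uniform index $I$ in $\{1,\dots,n\}$, which is not revealed, and returns the views
$$X_j=\nabla f_I(x^{(j)})+\xi_j,\qquad j=1,\dots,K.$$
Given $I$ and the past, the perturbations are independent, the law of $\xi_j$ depends only on $(I,x^{(j)})$, and
$$\mathbb E[\xi_j\mid I]=0,\qquad \mathbb E\left[\|\xi_j\|^p\mid I\right]\le\sigma^p,\qquad \mathbb E\|X_j-\nabla f(x^{(j)})\|^2\le\zeta^2 .\tag{4}$$
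Here $n\ge2$, $p\in[2,\infty)$, and $\zeta\in[\sigma,\infty]$. We are given a point $x_0$ with $F(x_0)-F^\star\le\Delta$, and we assume that $0<\varepsilon\le\Delta/300$.

The *minimax complexity* $\mathcal C(\varepsilon)$ is the smallest number of calls with which a randomized algorithm finds, on every instance and with probability at least $3/4$, a point $x$ such that $F(x)-F^\star\le\varepsilon$. The algorithm knows $n,L,\mu,\sigma,\zeta,p$, and $\Delta$.

### 2.2 Three Operations on Gradient Samples

In this subsection, all views are taken at a single point $x$. We write
$$u_i=\nabla f_i(x)\qquad\text{and}\qquad s=6\sigma .$$

**Selecting a central view.** For each view, consider the smallest closed ball centered at it that contains more than $K/2$ of the views. The *central view* $Y$ is the view with the smallest such ball, with ties broken by order. This rule goes back to Nemirovski and Yudin (1983); see also Hsu and Sabato (2016). It lightens the tails of the perturbation.

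**Lemma 1 (Tails of the central view).** *For all $i$ and $t>0$,*
$$\mathbb P\left(\|Y-u_i\|>t\mid I=i\right)\le (s/t)^q\qquad\text{and}\qquad \mathbb E\|Y-u_I\|^2\le 2s^2 .$$

The proof is given in Appendix B.1.

**Collapsing neighborhoods.** To recover exact repetitions, we would like to send all gradients near a given center to a single point. Mapping each gradient to its nearest center does not suffice, since the cloud of one term may straddle the boundary between two cells. We use a composition of shrinkage operators instead. For $r\ge0$ and $o\in\mathbb R^d$, let
$$S_o(v)=v-\operatorname{Proj}_{\{\|\cdot\|\le r\}}(v-o),$$
which is the proximal operator of $r\|\cdot-o\|$. Given centers $z_1,\dots,z_J$, define
$$\phi_0=\mathrm{Id},\qquad \phi_j=S_{\phi_{j-1}(z_j)}\circ\phi_{j-1},\qquad \phi=\phi_J .\tag{5}$$

**Lemma 2 (Collapsing map).** *The map $\phi$ is non-expansive, and for all $v$ in $\mathbb R^d$ and $j\le J$,*
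$$\|v-\phi(v)\|\le Jr\qquad\text{and}\qquad \|\phi(v)-\phi(z_j)\|\le\left(\|v-z_j\|-r\right)_+ .$$

**Proof.** Each $S_o$ is non-expansive and moves points by at most $r$, which gives the first two claims. Moreover, $S_o(o)=o$ and $\|S_o(v)-o\|=(\|v-o\|-r)_+$. Hence
$$\|\phi_j(v)-\phi_j(z_j)\|=\left(\|\phi_{j-1}(v)-\phi_{j-1}(z_j)\|-r\right)_+\le\left(\|v-z_j\|-r\right)_+ ,$$
and the remaining operators cannot increase this distance. ∎

The lemma requires no separation between the centers.

**Rounding a distribution function.** Given real samples with empirical distribution function $\hat H$, their *rounded mean* is the mean of the law with distribution function $\frac1n\lfloor n\hat H+\frac12\rfloor$. Equivalently, it is the average of the empirical quantiles of levels $(i-\frac12)/n$, for $i=1,\dots,n$.

**Lemma 3 (Stability of the rounded mean).** *Let $U$ and $U_0$ be integrable real random variables with distribution functions $H$ and $H_0$, where $nH_0$ is integer-valued. If $\sup_t|\hat H(t)-H(t)|\le\frac1{4n}$, then the rounded mean $\hat a$ satisfies*
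$$|\hat a-\mathbb E U|\le3\,\mathbb E|U-U_0| .$$

**Proof.** Let $\tilde H=\frac1n\lfloor n\hat H+\frac12\rfloor$. At a point where $|H-H_0|<\frac1{4n}$, we have $|\hat H-H_0|<\frac1{2n}$, and thus $\tilde H=H_0$. At any other point, $|\tilde H-H|\le\frac1{2n}+\frac1{4n}\le3|H-H_0|$. Therefore
$$|\hat a-\mathbb EU|\le\int|\tilde H-H|\le3\int|H-H_0|\le3\,\mathbb E\int\left|\mathbf 1_{U\le t}-\mathbf 1_{U_0\le t}\right|dt=3\,\mathbb E|U-U_0|.\qquad∎$$

The error does not depend on how far apart the values of $U_0$ are. This property is what removes $\zeta$ from our bounds.

### 2.3 Gradient Estimator and Algorithms

We split the gradient as
$$\nabla f(x)=\mathbb E[X_1-\phi(Y)]+\mathbb E[\phi(Y)] .$$
The variable in the first term is small, so that it can be averaged. The variable in the second term may be huge, but it nearly takes $n$ equally likely values, so that Lemma 3 applies. For a target bias $\beta>0$, we use the radius
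$$r=10s+s\left(3s/\beta\right)^{\frac1{q-1}} .\tag{6}$$

> **Algorithm 1: Calibration at a point $x$**
>
> **Input:** target bias $\beta$; failure probability $\alpha$.
>
> 1. Draw $N_1=\lceil 11n\log(2n/\alpha)\rceil$ central views at $x$. Call a draw *dense* if at least $N_1/(3n)$ draws, including itself, lie within distance $4s$ of it.
> 2. Greedily choose a maximal list $z_1,\dots,z_J$ of dense draws at pairwise distances greater than $8s$. Build $\phi$ from (5) and (6).
> 3. Compute an orthonormal basis $(\mathbf e_l)$ of the span of $\phi(z_1),\dots,\phi(z_J)$.
> 4. Draw $N_2=\lceil 8n^2\log(12n/\alpha)\rceil$ new central views. Let $\hat a_l$ be the rounded mean of the values $\langle\mathbf e_l,\phi(Y)\rangle$, and set $\hat a=\sum_l\hat a_l\mathbf e_l$.
>
> **Output:** $\phi$ and $\hat a$.

After calibration, each new call at $x$ provides the estimator
$$Z=X_1-\phi(Y)+\hat a .\tag{7}$$

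**Relation with existing estimators.** The idea of rounding to multiples of $1/n$ is due to Arjevani et al. (2020). We apply it to distribution functions rather than to counts, which makes it stable under perturbations. With a single center, $v-\phi(v)$ is the centered clipping operation used in robust aggregation (Karimireddy et al., 2021).

**The optimization method.** We insert (7) into the accelerated SVRG method with a random anchor of Kulunchakov and Mairal (2020, Algorithm 4); see also Allen-Zhu (2017) and Kovalev et al. (2020). The anchor is refreshed every $m$ iterations on average, where $m=1$ if $K=1$ and $m=n^2$ otherwise. We set
$$\delta=\min\left(\frac1{2m},\frac1{\sqrt{8m\kappa}}\right),\qquad \tau=m\delta\le\frac12,\qquad \eta=\frac{2m\delta^2}{\mu}\le\frac1{4L}.\tag{8}$$

> **Algorithm 2: Accelerated variance reduction with hidden indices**
>
> **Input:** $x_0$; number of iterations $T$; batch sizes $(b_t)$; $\beta$ and $\alpha$.
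>
> **Initialization:** $\tilde x_0=v_0=x_0$.
>
> For $t=1,\dots,T$:
>
> 1. Set $y_t=\dfrac{(1-\tau)\tilde x_{t-1}+\tau(1-\delta)v_{t-1}}{1-\tau\delta}$ and $w_t=(1-\delta)v_{t-1}+\delta y_t$.
> 2. If $t=1$ or the anchor has just been refreshed, run Algorithm 1, at $y_t$ if $K=1$ and at $\tilde x_{t-1}$ if $K\ge2$.
> 3. Let $g_t$ be the average of $b_t$ independent copies of $Z$ if $K=1$, and of $X_1'-X_2'+Z$ if $K\ge2$. Here $X_1'$ and $X_2'$ are views at $y_t$ and $\tilde x_{t-1}$ from one additional call.
> 4. Set $x_t=\operatorname{Prox}_{\eta\psi}[y_t-\eta g_t]$ and $v_t=w_t+(x_t-y_t)/\tau$.
> 5. With probability $1/m$, refresh the anchor by setting $\tilde x_t=x_t$. Otherwise, set $\tilde x_t=\tilde x_{t-1}$.
>
> **Output:** $\tilde x_T$.

Evaluating $\phi$ takes $O(nd)$ operations, and calibration runs in polynomial time.

## 3. Convergence Analysis and Robustness

We first control the estimator (7). We then prove a generic result for biased gradients, from which the complexity follows.

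### 3.1 Bias and Variance of the Estimator

**Proposition 4 (Variance reduction without indices).** *Condition on the output of Algorithm 1. The estimator (7) always satisfies*
$$\mathbb E\|Z-\mathbb EZ\|^2\le16n^2r^2 .$$
*With probability at least $1-\alpha$ over the calibration, it also satisfies $\|\mathbb EZ-\nabla f(x)\|\le\beta$.*

The proof is given in Appendix B.2. The radius $r$ sets a trade-off between a bias of order $s^q/r^{q-1}$ and a standard deviation of order $nr$. Section 4 shows that the resulting rate is optimal.

### 3.2 Generic Convergence Result with Biased Gradients

Define
$$D_f(z,y)=f(z)-f(y)-\langle\nabla f(y),z-y\rangle\qquad\text{and}\qquad \Phi_t=F(\tilde x_t)-F^\star+\frac\mu4\|v_t-x^\star\|^2 .$$
Let $\mathbb E_t$ denote the expectation given everything that precedes step 3 of iteration $t$. The next proposition adapts the estimate-sequence argument of Kulunchakov and Mairal (2020), which assumes unbiased gradients. We keep half of the strong convexity in reserve to absorb the bias. For related results with deterministic errors, see d'Aspremont (2008) and Schmidt et al. (2011).

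**Proposition 5 (One-step relation).** *Consider steps 1, 4, and 5 of Algorithm 2, with any $m\ge1$ and the parameters (8). If*
$$\|\mathbb E_tg_t-\nabla f(y_t)\|\le\beta\qquad\text{and}\qquad\mathbb E_t\|g_t-\mathbb E_tg_t\|^2\le2LD_f(\tilde x_{t-1},y_t)+\omega_t^2,\tag{9}$$
*then*
$$\mathbb E_t\Phi_t\le\left(1-\frac\delta2\right)\Phi_{t-1}+\frac{3\delta\beta^2}\mu+\frac{2\delta^2\omega_t^2}\mu .\tag{10}$$

**Proof.** Write $x,y,w$ for $x_t,y_t,w_t$, and $\tilde x,v$ for $\tilde x_{t-1},v_{t-1}$. Let $e=g_t-\nabla f(y)$ and $\tilde g=(y-x)/\eta$, so that $\tilde g-g_t\in\partial\psi(x)$. For all $z$, smoothness of $f$ and convexity of $\psi$ give
$$\begin{aligned}
f(x)&\le f(z)-D_f(z,y)+\langle\nabla f(y),x-z\rangle+\tfrac{L\eta^2}2\|\tilde g\|^2,\\
\psi(x)&\le\psi(z)+\langle\tilde g-g_t,x-z\rangle .
\end{aligned}$$
Adding these inequalities, and using $x=y-\eta\tilde g$ and $L\eta\le1/4$, we obtain
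$$F(x)\le F(z)-D_f(z,y)+\langle\tilde g-e,y-z\rangle+\eta\langle e,\tilde g\rangle-\tfrac78\eta\|\tilde g\|^2 .$$
We take $z=\tilde x$ with weight $1-\tau$ and $z=x^\star$ with weight $\tau$. Step 1 ensures that $y=(1-\tau)\tilde x+\tau w$, and $D_f(x^\star,y)\ge\frac\mu2\|y-x^\star\|^2$. Thus
$$\begin{aligned}
F(x)-F^\star\le{}&(1-\tau)\left(F(\tilde x)-F^\star\right)-(1-\tau)D_f(\tilde x,y)-\tfrac{\tau\mu}2\|y-x^\star\|^2\\
&+\tau\langle\tilde g-e,w-x^\star\rangle+\eta\langle e,\tilde g\rangle-\tfrac78\eta\|\tilde g\|^2 .
\end{aligned}\tag{11}$$
Since $v_t=w-\frac{2\delta}\mu\tilde g$, we also have
$$\tfrac{m\mu}4\|v_t-x^\star\|^2=\tfrac{m\mu}4\|w-x^\star\|^2-\tau\langle\tilde g,w-x^\star\rangle+\tfrac\eta2\|\tilde g\|^2 .\tag{12}$$

We add (11) and (12), and bound the terms that involve $e$. First, by Young's inequality, (9), and $2L\eta\le\frac12\le1-\tau$,
$$\mathbb E_t\left[\eta\langle e,\tilde g\rangle-\tfrac38\eta\|\tilde g\|^2\right]\le\eta\,\mathbb E_t\|e\|^2\le(1-\tau)D_f(\tilde x,y)+\eta(\beta^2+\omega_t^2).$$
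Second, $w$ is known before step 3, so that
$$-\tau\,\mathbb E_t\langle e,w-x^\star\rangle\le\frac{2\tau\beta^2}\mu+\frac{\tau\mu}8\|w-x^\star\|^2 .$$
The total coefficient of $\|w-x^\star\|^2$ is now $\frac{m\mu}4(1+\frac\delta2)$. By convexity of the squared norm,
$$\tfrac{m\mu}4\left(1+\tfrac\delta2\right)\|w-x^\star\|^2\le\tfrac{m\mu}4\left(1-\tfrac\delta2\right)\|v-x^\star\|^2+\tfrac{\tau\mu}2\|y-x^\star\|^2 .$$
Collecting these bounds yields
$$\begin{aligned}
\mathbb E_t\left[F(x)-F^\star+\tfrac{m\mu}4\|v_t-x^\star\|^2\right]\le{}&(1-\tau)(F(\tilde x)-F^\star)+\tfrac{m\mu}4\left(1-\tfrac\delta2\right)\|v-x^\star\|^2\\
&+\tfrac{2\tau\beta^2}\mu+\eta(\beta^2+\omega_t^2).
\end{aligned}$$
Divide by $m$ and add $(1-\frac1m)(F(\tilde x)-F^\star)$ to both sides. By step 5, the left side becomes $\mathbb E_t\Phi_t$. Relation (10) follows from $\tau/m=\delta$, $\eta/m=2\delta^2/\mu$, and $\delta\le1/2$. ∎

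### 3.3 Complexity of the Accelerated Algorithm

We use geometrically increasing batches, as in Friedlander and Schmidt (2012), so that no logarithm multiplies the noise term. With $\beta^2=\mu\varepsilon/180$ and $\nu^2=17n^2r^2$, we choose
$$T=\left\lceil\frac2\delta\log\frac{45\Delta}\varepsilon\right\rceil,\qquad \alpha=\frac1{20T},\qquad b_t=1+\left\lfloor\frac{240\,\delta\nu^2}{\mu\varepsilon}\left(1-\frac\delta4\right)^{T-t}\right\rfloor .\tag{13}$$

**Theorem 6 (Upper bound).** *Let $\Lambda=\log(\Delta/\varepsilon)\cdot\log\left(n\kappa\log(\Delta/\varepsilon)\right)$. There is a universal constant $C$ such that*
$$\mathcal C(\varepsilon)\le C\,\mathcal S(\varepsilon)+C\Lambda\cdot\begin{cases}n^2\sqrt\kappa&\text{if }K=1,\\ n^2+n\sqrt\kappa&\text{if }K\ge2.\end{cases}$$
*The bound is attained by Algorithm 2 with the parameters (13) when the second term of (3) is the smaller one, and by accelerated SGD otherwise.*

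The proof is given in Appendix B.3. Since $C$ does not depend on $K$, we may let the number of views grow with the accuracy.

**Corollary 7 (Logarithmically many views).** *If $K\ge2+\log(1+\sigma^2/\mu\varepsilon)$, then for every $\zeta$,*
$$\mathcal C(\varepsilon)=O\left(\Lambda\left(n^2+n\sqrt\kappa\right)\right)+O\left(\frac{n^2\sigma^2}{\mu\varepsilon}\right).$$

Indeed, $q\ge K$, and thus $(1+\sigma^2/\mu\varepsilon)^{1/(q-1)}\le e$.

## 4. Lower Bounds

We begin with the intuition in the case $n=2$, $K=1$, and $p=2$. Place the two gradients at distance $h$. The noise may put a fraction $\theta\approx\sigma^2/h^2$ of the mass of one term at the location of the other. This moves the mean by $\lambda\approx\theta h$, and detecting it takes about $\theta^{-2}\approx\sigma^4/\lambda^4$ samples.

Two more ideas are needed in general. We hide the transfer of mass from $K$ views by matching moments, and we spread it along a chain of terms to gain the factor $n^2$.

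### 4.1 Two Mixtures That Are Hard to Distinguish

Throughout this section, $M=\max(K,2)$ and $k=\lceil K/2\rceil$, so that $1\le M-k\le k$.

Moment matching is a standard tool for mixtures observed through groups of samples (Rabani et al., 2014; Vandermeulen and Scott, 2019). Here, the weights must be exactly equal and every component must be almost deterministic. The next lemma meets both constraints.

**Lemma 8 (Moving mass between constant patterns).** *Let $c_0=\left(2M4^M(2k)^k\right)^{-1}$ and $0<\theta\le1/4$. For $\gamma\in[0,c_0\theta^k]$, there are numbers $a_1(\gamma),\dots,a_M(\gamma)$, of which $k$ lie in $[0,\theta]$ and $M-k$ lie in $[1-\theta,1]$, such that every polynomial $Q$ of degree at most $M$ satisfies*
$$\sum_{i=1}^MQ(a_i(\gamma))-\sum_{i=1}^MQ(a_i(0))=\gamma\left(Q(1)-Q(0)\right).\tag{14}$$

**Proof.** Divide $[0,\theta]$ into $k$ cells of length $\theta/k$, and take $M-k$ adjacent cells of the same length ending at $1$. Let $A$ be the monic polynomial whose roots are the midpoints of these $M$ cells. It changes sign across each cell, and at every endpoint of a cell,
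$$|A|\ge2^{-M}\left(\theta/2k\right)^k .$$

Expand $A(x)(1-1/x)^\gamma$ in decreasing powers of $x$, and let $B$ be the polynomial part. It is monic of degree $M$. The absolute values of the coefficients of $A$ sum to at most $2^M$, and $|\binom\gamma j|\le\gamma$ for $j\ge1$. Hence, on $[0,1]$,
$$|B-A|\le M2^M\gamma\le\tfrac12\,2^{-M}(\theta/2k)^k .$$
Thus $B$ also changes sign across each cell and has one root in each of them. Call these roots $a_i(\gamma)$, and note that $B=A$ when $\gamma=0$.

As $x\to\infty$, we have $B(x)=A(x)(1-1/x)^\gamma+O(1/x)$. Dividing by $A(x)$ and taking logarithms gives
$$\sum_i\log\left(1-\frac{a_i(\gamma)}x\right)-\sum_i\log\left(1-\frac{a_i(0)}x\right)=\gamma\log\left(1-\frac1x\right)+O\left(x^{-M-1}\right).$$
Comparing the coefficients of $x^{-j}$ proves (14) for $Q(a)=a^j$ with $1\le j\le M$. The identity is trivial for constants, and it extends by linearity. ∎

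Think of the $a_i(\gamma)$ as the biases of $M$ coins, one of which is picked at random and tossed $K$ times. Taking $Q(a)=a^l(1-a)^{K-l}$ shows that $\gamma$ moves probability from the all-zero pattern to the all-one pattern, and leaves every other pattern unchanged.

Call a list of $n$ laws on $\mathbb R$ an *admissible mixture* if each law has $p$-th absolute central moment at most $\sigma^p$ and their uniform mixture has variance at most $\zeta^2$. An *observation* consists of $K$ independent draws from one uniformly chosen law.

**Proposition 9 (A hard pair of mixtures).** *Let $n\ge M$ and $\lambda>0$. There are two admissible mixtures whose means differ by an amount in $[\lambda,8\lambda]$, and such that any test with error probability at most $1/4$ under each of them needs*
$$N\ge c_K\min\left\{\frac{\zeta^2}{\lambda^2},\;n^2\left(1+\frac{\sigma^2}{\lambda^2}\right)^{\frac q{q-1}}\right\}\tag{15}$$
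*observations. The constant $c_K>0$ depends only on $K$.*

The proof is given in Appendix B.4.

### 4.2 Minimax Complexity

**Theorem 10 (Lower bound).** *If $n\ge\max(K,2)$, then $\mathcal C(\varepsilon)\ge c_K'\,\mathcal S(\varepsilon)$, where $c_K'>0$ depends only on $K$. The bound holds already for quadratic functions in dimension one, with $\psi=0$.*

**Proof.** Apply Proposition 9 with $\lambda=3\sqrt{\mu\varepsilon}$. Translate both mixtures by the same amount so that the first one has mean zero, and assume without loss of generality that $x_0=0$. To a mixture whose components have means $u_1,\dots,u_n$, associate the functions
$$f_i(x)=\tfrac\mu2x^2-u_ix .$$
The oracle draws an observation $(V_1,\dots,V_K)$ and returns $X_j=\mu x^{(j)}-V_j$. Conditions (4) hold, and the initial gap is at most $(8\lambda)^2/2\mu=288\varepsilon\le\Delta$.

A point $x$ is $\varepsilon$-optimal if and only if $\mu x$ lies within $\sqrt{2\mu\varepsilon}$ of the mean of the mixture. Since $\lambda>2\sqrt{2\mu\varepsilon}$, no point is $\varepsilon$-optimal for both instances. Each call can be simulated from one observation, whatever the query points. An algorithm making $N$ calls therefore provides a test with $N$ observations, and (15) applies. ∎

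The proof is unchanged if each view reveals the whole perturbed function $x\mapsto\frac\mu2x^2-V_jx$. Function values, higher derivatives, and proximal steps thus do not help.

**Corollary 11 (Minimax complexity, $\mu>0$).** *Fix $K$ and let $n\ge\max(K,2)$.*

1. *If $\sigma>0$, then $\mathcal C(\varepsilon)=\Theta(\mathcal S(\varepsilon))$ for all sufficiently small $\varepsilon$, with constants that depend only on $K$.*
2. *If $K\ge2$, $\kappa\le n^2$, and $\mu\varepsilon\le\zeta^2/n^2$, then $c_K'\,\mathcal S(\varepsilon)\le\mathcal C(\varepsilon)\le O(\Lambda)\,\mathcal S(\varepsilon)$.*

The first claim holds because $\mathcal S(\varepsilon)\ge\sigma^2/\mu\varepsilon$ eventually dominates the last term in Theorem 6. The second holds because $\mathcal S(\varepsilon)\ge n^2\ge n\sqrt\kappa$ in that regime.

**Corollary 12 (Minimax complexity, $\mu=0$).** *Suppose that $f$ is only convex, that $F$ has a minimizer within distance $R$ of $x_0$, and that $\varepsilon\le LR^2/576$. Then Theorems 6 and 10 hold, up to their constants, with $\kappa=LR^2/\varepsilon$ and*
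$$\mathcal S(\varepsilon)=\min\left\{\frac{\zeta^2R^2}{\varepsilon^2},\;n^2\left(1+\frac{\sigma^2R^2}{\varepsilon^2}\right)^{\frac q{q-1}}\right\}.$$

**Proof.** For the upper bound, add $\frac\varepsilon{2R^2}\|x-x_0\|^2$ to each term and solve the resulting problem to accuracy $\varepsilon/2$. This preserves (4) and does not increase the initial gap. For the lower bound, use the instances of Theorem 10 with $\mu=576\varepsilon/R^2\le L$. Their minimizers lie within $8\lambda/\mu=R$ of $x_0$. ∎

Our last corollary is purely statistical.

**Corollary 13 (Mean of a balanced mixture).** *Let $n\ge\max(K,2)$. Consider uniform mixtures of $n$ laws on $\mathbb R^d$ with arbitrary means and with $p$-th central moments at most $\sigma^p>0$. Given $N\ge C'n^2\log n$ observations, where $C'$ is a universal constant, the minimax error for estimating the mean with probability $3/4$ is of order*
$$\beta_N=\sigma\left(n^2/N\right)^{\frac{q-1}{2q}},$$
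*up to constants that depend only on $K$. For $K=1$ and $p=2$, this rate is $\sigma\sqrt n\,N^{-1/4}$.*

**Proof.** Run Algorithm 1 with $\beta=\beta_N$ and $\alpha=1/8$ on at most half of the observations, and average (7) over the others. Since $\beta_N\le\sigma$, definition (6) gives $nr/\sqrt N=O(\beta_N)$. Proposition 4 and Chebyshev's inequality yield the upper bound.

For the lower bound, apply Proposition 9 with $\zeta=\infty$ and $\lambda=c\beta_N$. For $c$ small enough in terms of $K$, the right side of (15) exceeds $N$. An error smaller than $\lambda/2$ is then impossible with probability $3/4$ under both mixtures. ∎

## 5. Discussion

We have determined the statistical cost of hiding the indices of a noisy finite sum. Without noise, the known price is a factor $n^2$ in front of logarithmic terms. With noise, this factor multiplies the statistical term, and the exponent of $1/\varepsilon$ depends on the number of views. Variance reduction remains possible, but it improves on SGD only when $\zeta\gg n\sigma$, and only over the range of accuracies given by (3).

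Our results have three limitations. First, we do not claim that the additive term in Theorem 6 is optimal. It matters when the problem is very ill-conditioned and the noise is small. Second, the constant of the lower bound decays quickly with $K$, so we do not determine the complexity when $K$ grows with $1/\varepsilon$ or exceeds $n$. Third, the algorithm needs $n$, $p$, and an upper bound on $\sigma$, and it relies on sampling probabilities that are exact multiples of $1/n$. Rational weights are covered by repeating terms, at the price of replacing $n$ by their common denominator.

## Appendix A. Useful Mathematical Results

The following three lemmas are classical.

**Lemma 14 (Smooth convex functions).** *If each $f_i$ is convex and $L$-smooth on $\mathbb R^d$, then for all $y$ and $z$,*
$$\frac1n\sum_{i=1}^n\|\nabla f_i(z)-\nabla f_i(y)\|^2\le2LD_f(z,y).$$

This is Theorem 2.1.5 of Nesterov (2004), averaged over $i$.

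**Lemma 15 (Concentration).** *A binomial variable with mean at least $\bar m$ is at most $\bar m/2$ with probability at most $e^{-\bar m/8}$. The empirical distribution function $\hat H$ of $N$ independent samples from any distribution function $H$ satisfies*
$$\mathbb P\left(\sup_t|\hat H(t)-H(t)|>\rho\right)\le2e^{-2N\rho^2}.$$

These are the Chernoff bound and the Dvoretzky–Kiefer–Wolfowitz inequality, with the constant of Massart (1990).

**Lemma 16 (Two-point testing).** *If a test based on $N$ independent observations distinguishes $P_0$ from $P_1$ with both error probabilities at most $1/4$, then $N\ge1/(2\chi^2(P_1\|P_0))$.*

Indeed, the total variation distance between the product laws is at least $1/2$. Pinsker's inequality gives $N\,\mathrm{KL}(P_1\|P_0)\ge1/2$, and $\mathrm{KL}\le\chi^2$ (Tsybakov, 2009, Chapter 2).

## Appendix B. Proofs of the Main Results

### B.1 Proof of Lemma 1

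Condition on $I=i$, and let $k=\lceil K/2\rceil$. Call a view *close* if it lies within $t/3$ of $u_i$.

If fewer than $k$ views are not close, then more than $K/2$ views are close. The ball of radius $2t/3$ around any close view contains all of them, so the ball selected around $Y$ has radius at most $2t/3$. That ball contains more than $K/2$ views, and hence a close one. Thus $\|Y-u_i\|\le t$.

By Markov's inequality, independence, and $K\le q$,
$$\mathbb P\left(\|Y-u_i\|>t\mid I=i\right)\le\binom Kk\left(\frac{3\sigma}t\right)^{pk}\le\left(\frac{6\sigma}t\right)^q .$$

If $K\le2$, the second moment of $Y-u_i$ is at most $2\sigma^2$, because $Y$ is one of the views. If $K\ge3$, then $q\ge4$, and this moment is at most $s^2+\int_s^\infty2t(s/t)^4dt=2s^2$. ∎

### B.2 Proof of Proposition 4

**Variance.** The balls of radius $4s$ around the centers are disjoint, and each contains at least $N_1/(3n)$ draws. Hence $J\le3n$ in all cases. We write
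$$Z-\hat a=(X_1-u_I)+(u_I-Y)+(Y-\phi(Y)).$$
By Lemmas 1 and 2, and since $r\ge10s$,
$$\left(\mathbb E\|Z-\hat a\|^2\right)^{1/2}\le\sigma+\sqrt2\,s+3nr\le4nr .$$
The variance bound follows.

**The centers are near all the terms.** Among the first $N_1$ draws, count those that have index $i$ and lie within $2s$ of $u_i$. By Lemma 1, this count is binomial with mean at least $3N_1/(4n)$. By Lemma 15, it is smaller than $N_1/(3n)$ with probability at most
$$e^{-3N_1/(32n)}\le\frac{\alpha}{2n}.$$
With probability at least $1-\alpha/2$, all $n$ counts are therefore at least $N_1/(3n)$.

On this event, every counted draw is dense, and by maximality it lies within $8s$ of a center. For each $i$, there is thus a center $z_{j(i)}$ with $\|z_{j(i)}-u_i\|\le10s$. We condition on such an outcome of steps 1–3.

**Collapsed gradients nearly take $n$ values.** Let $W=\phi(Y)-\phi(z_{j(I)})$ and $t_0=r-10s$. Lemma 2 gives $\|W\|\le(\|Y-u_I\|-t_0)_+$. If $s=0$, then $W=0$. Otherwise, Lemma 1, the inequality $q\ge2$, and (6) give
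$$\mathbb E\|W\|\le\int_{t_0}^\infty\left(\frac st\right)^qdt\le\frac{s^q}{t_0^{q-1}}=\frac\beta3 .\tag{16}$$

**Bias.** There are at most $3n$ basis vectors. By Lemma 15, the empirical distribution functions of step 4 are all uniformly within $\frac1{4n}$ of the true ones, except with probability at most
$$6n\,e^{-N_2/(8n^2)}\le\alpha/2 .$$
Apply Lemma 3 with $U=\langle\mathbf e_l,\phi(Y)\rangle$ and $U_0=\langle\mathbf e_l,\phi(z_{j(I)})\rangle$. Since $I$ is uniform, the distribution function of $U_0$ takes values in $\frac1n\mathbb Z$. We obtain
$$\left|\langle\mathbf e_l,\hat a-\mathbb E\phi(Y)\rangle\right|\le3\,\mathbb E|\langle\mathbf e_l,W\rangle| .\tag{17}$$

Complete $(\mathbf e_l)$ into an orthonormal basis of $\mathbb R^d$. Inequality (17) also holds for the added vectors, because they are orthogonal to $\hat a$ and to every $\phi(z_j)$. By Jensen's inequality and (16),
$$\|\hat a-\mathbb E\phi(Y)\|\le3\Big(\sum_l\big(\mathbb E|\langle\mathbf e_l,W\rangle|\big)^2\Big)^{1/2}\le3\,\mathbb E\|W\|\le\beta .$$
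Since $\mathbb EX_1=\nabla f(x)$, the left side equals $\|\mathbb EZ-\nabla f(x)\|$. ∎

### B.3 Proof of Theorem 6

**The gradient estimates.** Let $E_t$ be the event that every calibration performed up to step 2 of iteration $t$ satisfies the bias bound of Proposition 4, and let $E_0$ be the sure event. These events are decreasing. There are at most $T$ calibrations, each of which uses fresh calls, so that $\mathbb P(E_T^c)\le T\alpha=1/20$.

When $K\ge2$, the difference $X_1'-X_2'$ has conditional mean $\nabla f(y_t)-\nabla f(\tilde x_{t-1})$. By Lemma 14 and (4), its variance is at most $2LD_f(\tilde x_{t-1},y_t)+2\sigma^2$. It is conditionally independent of $Z$, and $2\sigma^2\le n^2r^2$. For every $K$, Proposition 4 thus shows that (9) holds on $E_t$ with $\omega_t^2=\nu^2/b_t$.

**Accuracy.** Multiply (10) by $\mathbf 1_{E_t}$, take expectations, and use $\mathbf 1_{E_t}\le\mathbf 1_{E_{t-1}}$. Strong convexity gives $\Phi_0\le\frac32\Delta$. Unrolling the recursion, we obtain
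$$\mathbb E[\Phi_T\mathbf 1_{E_T}]\le\frac32\Delta\left(1-\frac\delta2\right)^T+\frac{6\beta^2}\mu+\frac{2\delta^2\nu^2}\mu\sum_{t=1}^T\frac{(1-\delta/2)^{T-t}}{b_t}.$$
The first two terms are each at most $\varepsilon/30$. The third one vanishes if $\nu=0$. Otherwise, since $1-\delta/2\le(1-\delta/4)^2$, it is at most
$$\frac{\delta\varepsilon}{120}\sum_{t=1}^T\left(1-\frac\delta4\right)^{T-t}\le\frac\varepsilon{30}.$$
Markov's inequality gives $\mathbb P(F(\tilde x_T)-F^\star>\varepsilon)\le\frac1{20}+\frac1{10}$.

**Number of calls.** The expected number of calls is at most
$$\left(1+\frac Tm\right)(N_1+N_2)+2\sum_{t=1}^Tb_t\le\left(1+\frac Tm\right)(N_1+N_2)+2T+\frac{1920\,\nu^2}{\mu\varepsilon}.\tag{18}$$
We have $N_1+N_2=O(n^2\log(nT))$ and $m\le T=O\left((m+\sqrt{m\kappa})\log(\Delta/\varepsilon)\right)$. The first two terms on the right of (18) are therefore $O(\Lambda n^2\sqrt\kappa)$ when $m=1$, and $O(\Lambda(n^2+n\sqrt\kappa))$ when $m=n^2$.

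By (6), $r/\beta\le13(1+s/\beta)^{q/(q-1)}$. Since $q/(q-1)\le2$, it follows that
$$\frac{\nu^2}{\mu\varepsilon}=O\left(n^2\left(1+\frac{\sigma^2}{\mu\varepsilon}\right)^{\frac q{q-1}}\right)$$
with a universal constant. We stop the algorithm if it would exceed ten times the bound (18). This makes the budget deterministic, and the total failure probability is at most $\frac1{20}+\frac1{10}+\frac1{10}=\frac14$.

**The other term of the minimum.** When $\zeta<\infty$, take $m=1$, omit the calibration, and let $g_t$ be the average of $b_t$ first views at $y_t$. Then (9) holds with $\omega_t^2=\zeta^2/b_t$. The same argument with $\nu=\zeta$ gives $O(\sqrt\kappa\log(\Delta/\varepsilon)+\zeta^2/\mu\varepsilon)$ calls, which is the known rate of accelerated SGD. ∎

### B.4 Proof of Proposition 9

Let $C_0=8M(2M)^k/c_0$, which depends only on $K$. We distinguish two regimes.

**Large noise: $\sigma\ge C_0\lambda$.** Define
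$$h_{\max}=\sigma\left(\frac\sigma{C_0\lambda}\right)^{\frac1{q-1}},\qquad h=\min(\zeta,h_{\max}),\qquad G=\min\left(\left\lfloor\frac\zeta h\right\rfloor,\left\lfloor\frac nM\right\rfloor\right).$$
Then $h\ge\sigma$, $G\ge1$, and
$$\frac12\min\left(\zeta,\frac{nh_{\max}}M\right)\le Gh\le\zeta .\tag{19}$$
Set
$$\theta=\frac1{2M}\left(\frac\sigma h\right)^p\qquad\text{and}\qquad\gamma=\frac{8M\lambda}h .$$
We have $\theta\le1/4$, and the inequality $h\le h_{\max}$ is equivalent to $\gamma\le c_0\theta^k$. Lemma 8 thus applies to every parameter in $[0,\gamma]$.

*Construction.* Given $\gamma_1,\dots,\gamma_G$ in $[0,\gamma]$, take $\lfloor n/(MG)\rfloor$ copies of the law of
$$h\left(j-1+\mathrm{Bernoulli}(a_i(\gamma_j))\right)\qquad\text{for each } j\le G\text{ and } i\le M .$$
The remaining components are point masses at zero. Each pair $(i,j)$ has total weight $\pi=\frac1n\lfloor n/(MG)\rfloor$, which lies in $[\frac1{2MG},\frac1{MG}]$. The first mixture uses $\gamma_j=0$ for all $j$. The second uses
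$$\gamma_j=\frac\gamma G\min(j,G+1-j),$$
and we set $\gamma_0=\gamma_{G+1}=0$.

*Admissibility.* Since $p\ge2$, a component with parameter $a$ has $p$-th absolute central moment at most $h^pa(1-a)\le h^p\theta\le\sigma^p$. Both mixtures are supported on $[0,Gh]$, so their variances are at most $\zeta^2$.

*Separation.* By (14) with $Q(a)=a$, the means differ by $\pi h\sum_j\gamma_j$. Since $\gamma G/4\le\sum_j\gamma_j\le\gamma G$, this difference lies in
$$\left[\frac{h\gamma}{8M},\frac{h\gamma}M\right]=[\lambda,8\lambda].$$

*Divergence.* Let $P_0$ and $P_1$ be the laws of one observation under the two mixtures. By (14) with $Q(a)=a^l(1-a)^{K-l}$, they give the same probability to every non-constant $K$-tuple. For $j=0,\dots,G$, the probabilities of the constant tuple $(jh,\dots,jh)$ differ by
$$\pi|\gamma_j-\gamma_{j+1}|\le\frac{\pi\gamma}G .$$
Under the first mixture, components of total weight at least $\pi$ put mass at least $1-\theta$ on $jh$. This tuple therefore has probability at least $\pi(1-\theta)^K\ge\pi/2$ under $P_0$. Hence
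$$\chi^2(P_1\|P_0)\le(G+1)\frac{(\pi\gamma/G)^2}{\pi/2}\le\frac{4\gamma^2}{MG^2}=\frac{256M\lambda^2}{(Gh)^2}.$$

Lemma 16 and (19) now give
$$N\ge\frac1{2048M}\min\left\{\frac{\zeta^2}{\lambda^2},\;\frac{n^2}{M^2C_0^2}\left(\frac{\sigma^2}{\lambda^2}\right)^{\frac q{q-1}}\right\},$$
where we used $C_0^{1/(q-1)}\le C_0$. Since $\sigma\ge\lambda$, this implies (15).

**Small noise: $\sigma<C_0\lambda$.** It suffices to prove $N\ge c\min(\zeta^2/\lambda^2,n^2)$ for a universal constant $c>0$. We use point masses only, in the spirit of Arjevani (2017).

If $\zeta<4\lambda$, take all components at $0$ in the first mixture and all at $\lambda$ in the second. At least one observation is needed, which is enough.

Otherwise, let $h=\min(\zeta,2n\lambda)$ and $l=\lceil n\lambda/h\rceil$. Since $4\lambda\le h\le2n\lambda$, we have $l\le2n\lambda/h\le n/2$. Place $\lfloor n/2\rfloor$ components at $h$ in the first mixture and $\lfloor n/2\rfloor+l$ in the second, with all the others at zero. Both mixtures are admissible, and their means differ by $hl/n\in[\lambda,2\lambda]$.

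An observation is equivalent to a Bernoulli variable, whose parameter lies in $[\frac13,\frac12]$ under the first mixture. Thus
$$\chi^2(P_1\|P_0)\le\frac92\left(\frac ln\right)^2\le\frac{18\lambda^2}{h^2},$$
and Lemma 16 gives $N\ge h^2/(36\lambda^2)$, as required. ∎
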